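# A Square-Root Law for Bayesian Learning with Inertial Load Allocation and Vanishing Trembles

Claude

*Autonomous unpublished manuscript*

## Abstract

A population repeatedly allocates load on resources with unknown cost functions. In step $k$ it updates a common belief by Bayes' rule, and moves a fraction $a^k$ of the way toward the load that is socially optimal for that belief. Such dynamics can stall at a load whose cost is known but whose marginal cost is not. We show that inertia removes this obstruction, and we determine the rate.

We assume smooth costs with a strongly convex sum, interior optima, Gaussian noise, and a prior that is independent across resources. The step sizes decrease regularly and exceed $1/k$ by a polylogarithmic factor. The update contains a random tremble of size $k^{-p}$, where $p\ge4$ may be arbitrarily large. For every such prior, parametric or not, the expected excess social cost in step $k$ is at most $\sqrt{a^k}$ times a power of $\log k$. Two-point priors attain the order $\sqrt{a^k}$.

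Thus constant step sizes can give linear regret, while nearly harmonic step sizes give regret $\sqrt T$ up to logarithms, the best worst-case order for any policy. Under the same assumptions, belief-based marginal cost tolls learn the social optimum of a congestion game at this rate, with no identifiability condition.

**Keywords:** Bayesian learning, Incomplete learning, Congestion games, Adaptive tolls, Regret

## 1. Introduction

### 1.1. Learning dynamics

Agents allocate load on a finite set of resources $E$. The feasible loads form a compact convex set $X$. Using coordinates on its affine hull, we take $X\subset\mathbb R^d$ with nonempty interior.

The unknown parameter is $s=(s_e)_{e\in E}$, in a product $S$ of standard Borel spaces. The mean total cost on resource $e$ is $c_e^s(x)$, which depends measurably on $s$ through $s_e$ only. The coordinate $s_e$ may be the cost function itself. For a belief $\theta\in\Delta(S)$, define
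$$C^s=\sum_{e\in E}c_e^s,\qquad C^\theta=\int C^s\,\theta(ds),\qquad g(\theta)=\arg\min_{x\in X}C^\theta(x).$$
We write $g(s)$ for the minimizer of the social cost $C^s$.

The true parameter $s^*$ is drawn from the prior $\theta^1$. In step $k$, the load $x^k$ and the costs
$$y_e^k=c_e^{s^*}(x^k)+\varepsilon_e^k/\omega_e(x^k),\qquad e\in E,$$
are observed. The $\varepsilon_e^k$ are independent standard Gaussians, and the functions $\omega_e$ are known. From any $x^1\in X$, the state evolves by
$$\theta^{k+1}(ds)\ \propto\ \theta^k(ds)\exp\Big(-\tfrac12\sum_{e}\omega_e(x^k)^2\big(y_e^k-c_e^s(x^k)\big)^2\Big),\tag{1a}$$
$$x^{k+1}=(1-a^k)x^k+a^k\big[(1-\eta_k)\,g(\theta^{k+1})+\eta_k\zeta^k\big].\tag{1b}$$
The *trembles* $\zeta^k$ are uniform on $X$, and independent of each other, of $s^*$ and of the noise. Their weight is $\eta_k=k^{-p}$ for a fixed $p\ge4$.

With $\eta_k=0$, these are the belief and strategy updates of Wu, Amin and Ozdaglar (2020). The trembles serve only to break exact degeneracies, and one may take $p=100$. Their direct effect on the load is square-summable, so on their own they carry a bounded amount of information about marginal costs.

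We make four assumptions.

**(A1)** *The coordinates $s_e$ are independent under $\theta^1$.*

**(A2)** *For some $L$, every $c_e^s$ and its derivatives up to order three are bounded by $L$ on $X$, and $\nabla^2C^s\succeq I/L$. Each $\omega_e$ is at least $1/L$, and it and its first two derivatives are bounded by $L$.*

**(A3)** *$\nabla C^\theta(g(\theta))=0$ for all $\theta\in\Delta(S)$.*

**(A4)** *$a^k\in(0,1]$. From some $k_0\ge3$ on, $a^k$ is nonincreasing, $ka^k$ is nondecreasing, and $ka^k\ge(\log k)^q$, where $q=35\cdot2000^d$.*

The likelihood factorizes over resources, so by (A1) every $\theta^k$ is a product measure. Correlated resources can be merged into one, provided that only their total cost is used in (1a). In particular, when only the social cost is observed, (A1) is vacuous and the prior is arbitrary.

Assumption (A3) holds if all optimal loads are interior. Assumption (A4) allows $a^k=k^{-\gamma}$ with $0\le\gamma<1$, and also $a^k=(\log k)^q/k$ for large $k$. We have not tried to reduce $q$, and our bounds should be read as asymptotic.

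### 1.2. Contributions and related literature

Wu et al. (2020) prove, for finite $S$ and no trembles, that the state converges and that the limit belief predicts the costs observed at the limit load. The social optimum also depends on the *derivatives* of the costs, which observations at a single load cannot reveal. To reach the optimum, they assume that parameters which agree at a load also have equal derivatives there (their (A6)). Wu et al. (2022) use a similar local consistency condition, and turn to exploration when it fails.

The obstruction is real. Myopic rules fail to learn in regression control (Lai and Robbins, 1982) and in pricing (Harrison et al., 2012; den Boer and Zwart, 2014). Kaji et al. (2026) show, for a Gaussian simple regression, that smooth posterior-based rules satisfying a transversality condition fail almost surely. Slivkins et al. (2025) characterize when greedy play fails in finite structured bandits.

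The standard remedies supply variation in one of two ways.

- *Designed experiments.* These give regret of order $\sqrt T$, up to logarithms, in pricing (Keskin and Zeevi, 2014), for smooth strongly convex costs (Hazan and Levy, 2014), and for arbitrary priors on one-dimensional convex costs (Bubeck et al., 2015).
- *Persistent exogenous randomness.* Examples are diverse contexts in linear bandits (Kannan et al., 2018; Bastani et al., 2021) and random demand in routing (Macault et al., 2022).

We show that under (A1)–(A4) the dynamics (1) generates the necessary variation itself. Up to logarithms, its worst-case excess cost in step $k$ is $\sqrt{a^k}$ (Theorems 2 and 4). The upper bound is uniform over priors, and needs neither a parametric form nor identifiability. The rate $\sqrt T$ is known to be achievable by the designed experiments above. What is new is that a myopic population attains it through inertia, from trembles of arbitrarily small polynomial size, and that the step size determines the exponent. Sections 3 and 4 apply this to routing and tolling.

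The mechanism is the instability of an oscillator with random stiffness. This is classical (Frisch and Lloyd, 1960; Furstenberg, 1963), as is the exponent $2/3$ in its growth rate (Pinsky and Wihstutz, 1988). We prove a finite-time version that tolerates history-dependent errors, and show that Bayesian updating produces this oscillator whatever the shape of the prior.

## 2. Convergence Rate and Its Optimality

**Definition 1 (Excess cost and regret)** *The excess cost in step $k$ is*
$$r_k=\mathbb E\big[C^{s^*}(x^k)-C^{s^*}(g(s^*))\big],$$
*where the expectation includes $s^*\sim\theta^1$. The regret up to step $T$ is $\sum_{k\le T}r_k$.*

**Theorem 2** *Under (A1)–(A4), there is a constant $B$, depending only on $X,|E|,L,p,k_0$, such that*
$$r_T\le B(\log T)^q\sqrt{a^T},\qquad\forall T\ge k_0.$$
*If moreover $(\log k)^{2q}a^k\to0$, then $x^k\to g(s^*)$ with probability 1.*

Summing over steps gives the following.

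**Corollary 3** *Assume (A1)–(A3). If $a^k=k^{-\gamma}$ with $0<\gamma<1$, the regret is $O(T^{1-\gamma/2}(\log T)^q)$. If $a^k=(\log k)^q/k$ for large $k$, it is $O(\sqrt T(\log T)^{3q/2})$. Both bounds are uniform over priors.*

When $S$ is finite and $\theta^1$ has full support, these conclusions hold for each fixed $s^*$, with constants divided by $\theta^1(s^*)$.

The following heuristic explains the square root. Suppose that the posterior variance of the marginal cost is $\rho$. Compare two runs that share the same noise, and whose loads differ by a small amount $\xi_j$ in step $j$. Their preferred loads then differ by about $-\rho\sum_{i<j}\varepsilon_i\xi_i$. By (1b), this difference acts on the *velocity* of $\xi$:
$$\ddot\xi\approx-a\rho\,\varepsilon\,\xi-a\dot\xi .$$
The first term makes $\xi$ grow exponentially at rate $(a\rho)^{2/3}$. This beats the damping rate $a$ exactly when $\rho\gg\sqrt a$. The load therefore cannot settle until the uncertainty has fallen to order $\sqrt a$.

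The proof, in Appendix A, has three steps. We first establish the instability for a perturbed linear recursion. We next show that, while belief and load stay nearly constant, the difference between two runs obeys that recursion. Such quiet periods are therefore unlikely. Finally, an information bound shows that if uncertainty did not decrease, a quiet period would be likely.

For the lower bounds, consider the instance
$$X=[-1,1],\quad|E|=1,\quad\omega\equiv1,\quad c^s(x)=\tfrac12x^2-s\delta x,\quad s\text{ uniform on }\{-1,1\}.\tag2$$
For $0<\delta\le1/2$, it satisfies (A1)–(A3) with $L=2$.

**Theorem 4**

*(i) Assume (A4). There is $b>0$, depending only on $p$ and $k_0$, such that for every $T\ge k_0$, instance (2) with $\delta^2=b\sqrt{a^T}$ has*
$$r_k\ge\tfrac b6\sqrt{a^T},\qquad\forall k\le T.$$
*In particular, every constant step size gives linear regret on some fixed instance.*

*(ii) On instance (2) with $\delta=T^{-1/4}/2$, every rule that chooses loads from past observations has regret at least $\sqrt T/16$ up to step $T$.*

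The proof is in Appendix B. Part (ii) is a standard bound (cf. Broder and Rusmevichientong, 2012; Shamir, 2013), included for completeness. Part (i) shows that the trembles alone do not produce learning.

Some perturbation is nevertheless needed for a statement about all priors. In (2) with $\eta_k=0$ and $x^1=0$, neither the belief nor the load ever moves.

Nor can (A3) be dropped. Take $X=[0,1]$ and $c^s(x)=x^2/2+(1/2-s)x$, with the prior and noise of (2). As long as the posterior mean of $s$ is at most $1/2$, we have $g=0$, and hence $x^k=O(1/k)$ by (A4). Given the trembles, the log-odds then follow a Gaussian walk with summable drift and variance. With positive probability this walk never crosses the threshold, even when $s^*=1$ and the optimum is $1/2$.

## 3. Learning in congestion games with unknown latency functions

Consider nonatomic routing on a network with several origin-destination pairs and fixed positive demands. Resource $e$ has an unknown, strictly increasing latency $\ell_e^{s_e}$. When it is used, the observed delay is $\ell_e^{s^*_e}(x_e)+\sigma\varepsilon_e$, with $\sigma>0$. Let $g^{opt}(\theta)$ minimize the expected total delay over the polytope of feasible loads.

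**(A5)** *The latencies are uniformly bounded in $C^3$, and the functions $v\mapsto v\ell_e^{s_e}(v)$ are uniformly strongly convex. All loads $g^{opt}(\theta)$ lie in a compact subset of the relative interior of one face of the load polytope.*

The second condition requires the same constraints to bind under every belief. For example, on $m$ parallel links with demand $D$, it holds if for some $v_0>0$ every possible marginal cost at $v_0$ is smaller than every possible marginal cost at $D/m$. Indeed, some link carries at least $D/m$, so optimality forces every load above $v_0$.

We may suppose that the face has positive dimension. Let $X$ be a compact convex neighborhood of the optimal loads within its relative interior. The initial load and the trembles are taken in $X$.

**Proposition 5** *Under (A1), (A4) and (A5), the conclusions of Theorem 2 and Corollary 3 hold for the total delay, with $g=g^{opt}$.*

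**Proof** Discard the resources whose load vanishes on the face. The other loads are bounded below on $X$. Put $c_e^s(x)=x_e\ell_e^{s_e}(x_e)$. Multiplying the observed delay by $x_e$ gives the model of Section 1.1 with $\omega_e(x)=1/(\sigma x_e)$. Then (A5) implies (A2) and (A3). ∎

The condition on the face is not needed if the objective includes a fixed positive multiple of $\sum_rf_r\log f_r$, where the $f_r$ are route flows, as in logit models. Optimal route flows then have logit form, and so are bounded below uniformly in $\theta$. Take route flows as the variable and treat the added term as a resource with known cost. Theorem 2 then applies to this regularized objective on every network.

## 4. Adaptive toll assignment without identifiability

Now let the agents be selfish. In each step, an authority announces its belief $\theta$ and the marginal cost tolls
$$\tau_e(\theta)=\int x_e\,(\ell_e^{s_e})'(x_e)\,\theta(ds)\Big|_{x=g^{opt}(\theta)}.$$
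The agents follow (1b), with $g$ replaced by the Wardrop equilibrium for the expected latencies plus tolls. Apart from the trembles, this is the mechanism in Section 4 of Wu et al. (2020) with toll step size one.

**Proposition 6** *Assume (A1) and (A5), and let $a^k=(\log k)^q/k$ for large $k$. Under these tolls, the load converges with probability 1 to the complete information social optimum. The regret in total delay is $O(\sqrt T(\log T)^{3q/2})$.*

**Proof** At $g^{opt}(\theta)$, expected latency plus toll equals expected marginal cost on every resource. The optimality condition for $g^{opt}(\theta)$ is therefore the variational inequality for a Wardrop equilibrium. The equilibrium load is unique because latencies are strictly increasing. Hence the dynamics is that of Proposition 5. ∎

The authority never sets a toll in order to learn, and the candidate latencies may cross with different slopes. We do not know whether the same rate holds when resources are correlated under the prior and their delays are observed separately.

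## Appendix A. Proof of Theorem 2

It suffices to treat large $T$. Put
$$\Lambda=\log T,\qquad\lambda=\Lambda^{-2000^d}.$$
Then $\Lambda\le\lambda^{-1/2000}$, and $Ta^T\ge\lambda^{-35}$ by (A4). The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $X,|E|,L,p,k_0$. Terms $o(1)$ tend to zero as $T\to\infty$, with the same uniformity.

For $h\le T$, independent standard Gaussian vectors $\varepsilon_i=(\varepsilon_{e,i})_{e\in E}$ satisfy
$$|\varepsilon_0+\dots+\varepsilon_{j-1}|\le\Lambda\sqrt j,\qquad1\le j\le h,\tag3$$
with probability $1-o(1)$. Under (3), summation by parts gives, for any sequence $(f_i)$,
$$\Big|\sum_{i<j}\varepsilon_{e,i}f_i\Big|\le\Lambda\sqrt j\Big(|f_{j-1}|+\sum_{i<j-1}|f_{i+1}-f_i|\Big).\tag4$$

### A.1. Instability of a perturbed random oscillator

**Lemma 7** *Let $0<\Delta\le\lambda$ and $h=\lceil\lambda^{-1/4}/\Delta\rceil$. Let $A_e$ be symmetric positive semidefinite $d\times d$ matrices with $\|\sum_eA_e\|\asymp1$. Let $\xi_j\in\mathbb R^d$ be measurable functions of $\varepsilon_0,\dots,\varepsilon_{j-1}$. Suppose that $\xi_0\ne0$ has a component of size at least $|\xi_0|/\Lambda$ along a top eigenvector of $\sum_eA_e$. Define*
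$$\Xi_j=|\xi_0|+\sum_{i<j}|\xi_{i+1}-\xi_i|,\qquad V_j=-\sqrt\Delta\sum_{i<j}\sum_e\varepsilon_{e,i}A_e\xi_i .$$
*Then the probability that (3) holds together with*
$$|\xi_{j+1}-\xi_j-\Delta V_{j+1}|\le\Delta\lambda^{3/4}\,\Xi_j\quad(j<h),\qquad\Xi_h\le T^{p+3}|\xi_0|\tag5$$
*is $o(1)$.*

**Proof** *Step 1: removing small eigenvalues.* Let $\kappa_i=\Lambda^{-2000^i}$. The top eigenvalue of $\sum_eA_e$ exceeds $\kappa_0$. So one of the $d$ intervals $[\kappa_{i+1},\kappa_i)$, $0\le i<d$, contains no eigenvalue. Call its right endpoint $\kappa$. Then $\Lambda\le1/\kappa$ and $\lambda\le\kappa^{2000}$.

Let $\Pi$ project onto the eigenspaces with eigenvalue at least $\kappa$, and put $\hat A_e=\Pi A_e\Pi$. Since $0\preceq A_e\preceq\sum_{e'}A_{e'}$, we have $\|A_e-\hat A_e\|\lesssim\kappa^{1000}$. Put $u_j=\Pi\xi_j$ and $v_0=0$, and define $v_j$ and $\beta_j$ by
$$v_{j+1}=v_j-\sqrt\Delta\sum_e\varepsilon_{e,j}\hat A_eu_j,\qquad u_{j+1}=u_j+\Delta(v_{j+1}+\beta_j).\tag6$$
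Let $N_j=|(u_j,v_j)|$ and $N_j^*=\max_{i\le j}N_i$.

Suppose that (3) and (5) hold and $(j+1)\Delta\le\kappa^{-202}$. By (4), $|V_{j+1}-v_{j+1}|\lesssim\kappa^{1000}\Lambda\kappa^{-101}\Xi_j$. Hence
$$|\xi_{j+1}-\xi_j-\Delta v_{j+1}|\le\Delta\kappa^{800}\Xi_j.$$
Summing gives $\Xi_j\le\Lambda N_0+\kappa^{-202}(N_j^*+\kappa^{800}\Xi_j)$, so $\Xi_j\le\kappa^{-203}N_j^*$. Therefore
$$|\beta_j|\le\kappa^{500}N_j^*.\tag7$$

*Step 2: doubling times.* Let $j_0=0$, and let $j_{l+1}$ be the first $j>j_l$ with $N_j\ge2N_{j_l}$. Note that $N^*_{j_l}=N_{j_l}$. Put $n_1=\lceil\kappa^{-200}/\Delta\rceil$. Say that stage $l$ *fails* if $j_l+n_1\le h$ and
$$N_{j+1}\le2N_{j_l},\qquad|\beta_j|\le2\kappa^{500}N_{j_l},\qquad j_l\le j<j_l+n_1.$$
Steps 3 and 4 show that each stage fails with probability $O(\kappa^{5/2})$.

Granting this, let $l^*=\lceil(p+4)\log_2T\rceil\lesssim\Lambda$. With probability $1-o(1)$, none of the first $l^*$ stages fails. Also $l^*n_1\Delta\le\kappa^{-202}\le h\Delta$. If (3) and (5) hold as well, then by (7) each of these stages ends within $n_1$ steps. Thus $N_j\ge T^{p+4}|\xi_0|/\Lambda$ for some $j\le h$. But (4) and (5) give $N_j\lesssim\Lambda\lambda^{-1/8}T^{p+3}|\xi_0|$, a contradiction.

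*Step 3: an almost conserved quantity.* Condition on the noise before $j_l$. Shift time so that $j_l=0$, and scale so that $N_0=1$. Now $v_0$ need not vanish. Let $F$ be the failure event. Put $n_0=\lceil\kappa^{30}/\Delta\rceil$ and $\varsigma=n_0\Delta\asymp\kappa^{30}$.

Form a second, primed copy of the process. Its noise $\varepsilon'_j$ is independent for $j<n_0$, and equals $\varepsilon_j$ afterwards. Given the shared noise, the two copies are independent and identically distributed. So $\Pr(F)^2\le\Pr(F\cap F')$.

Let $W_j=\langle u_j,v_j'\rangle-\langle u_j',v_j\rangle$. Then $W_0=0$. By (6) and the symmetry of $\hat A_e$,
$$W_{j+1}-W_j=\sqrt\Delta\sum_e(\varepsilon_{e,j}-\varepsilon'_{e,j})\langle u_j,\hat A_eu_j'\rangle+\Delta\big(\langle\beta_j,v'_{j+1}\rangle-\langle\beta_j',v_{j+1}\rangle\big).$$
Hence on $F\cap F'$, for $n_0\le j\le n_1$,
$$W_j=M+O(\kappa^{300}),\qquad M=\sqrt\Delta\sum_{i<n_0}\sum_e(\varepsilon_{e,i}-\varepsilon'_{e,i})\langle u_i,\hat A_eu_i'\rangle.\tag8$$

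We show that $M$ is rarely small. Let $\bar u_i=u_0+i\Delta v_0$ and $b=\max_{i<n_0}|\bar u_i|$. Since $N_0=1$, we have $b\gtrsim\varsigma$. Since $\bar u_i$ is affine in $i$, at least a quarter of the indices have $|\bar u_i|\ge b/2$.

Let $\bar M$ be $M$ with $\bar u_i$ in place of both $u_i$ and $u_i'$. It is a centered Gaussian. Its variance is $\gtrsim\kappa^2\varsigma b^4$, because $\sum_e\hat A_e\succeq\kappa\Pi$. Thus
$$\Pr\big(|\bar M|\le2\kappa^6\sqrt\varsigma\,b^2\big)\lesssim\kappa^5.$$

Let $\tau$ be the first $j$ with $N_j>2$, capped at $n_1$. On $F$ we have $\tau=n_1$. By Doob's inequality,
$$\max_{i\le n_0}|v_{i\wedge\tau}-v_0|\le\kappa^{-5}\sqrt\varsigma$$
except with probability $O(\kappa^{10})$. On $F$, this bound and (6) imply $|u_i-\bar u_i|\le\kappa^9b$ for $i<n_0$. The same holds for the primed copy.

In $M-\bar M$, keep only the indices $i$ at which both $|u_i-\bar u_i|$ and $|u_i'-\bar u_i|$ are at most $\kappa^9b$. This gives a martingale sum with second moment $\lesssim\kappa^{18}\varsigma b^4$. Its absolute value exceeds $\kappa^6\sqrt\varsigma\,b^2$ with probability $O(\kappa^6)$.

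Altogether, on $F\cap F'$ and outside an event of probability $O(\kappa^5)$,
$$|M|\ge\kappa^6\sqrt\varsigma\,b^2\gtrsim\kappa^{81}.\tag9$$

*Step 4: energy growth.* On $F\cap F'$ we have $|W_j|\le2(|u_j|+|u_j'|)$. So (8) and (9) force
$$\Delta\sum_{j<n_1}\big(|u_j|^2+|u_j'|^2\big)\gtrsim\kappa^{162-200}=\kappa^{-38}.\tag{10}$$
On the other hand, optional stopping gives
$$\mathbb E|v_\tau|^2\ge\Delta\,\mathbb E\sum_{j<\tau}\sum_e|\hat A_eu_j|^2\gtrsim\kappa^2\Delta\,\mathbb E\sum_{j<\tau}|u_j|^2.$$
Moreover,
$$\mathbb E|v_\tau|^2\lesssim1+\Delta\,\mathbb E\max_{j<n_1}|\varepsilon_j|^2\lesssim1+\Delta\sqrt{n_1}\lesssim1.$$
By Markov's inequality, (10) and $F\cap F'$ occur together with probability $O(\kappa^{36})$. Hence $\Pr(F)^2\lesssim\kappa^5$, as required. ∎

### A.2. Quiet windows are unlikely

Let $\mathcal F_k$ be generated by $(x^l,y^l)_{l<k}$. It determines $\theta^k$, but not the tremble $\zeta^{k-1}$ that enters $x^k$.

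Put $H=\lceil\Lambda/a^T\rceil+1$. An *epoch* is an interval $[t,t+2H]\subset[T/4,T/2]$. Fix one, and write $a=a^t$. By (A4), $1/T\le a\le4a^T$, and $(1-\lambda)a\le a^k\le a$ throughout the epoch.

Fix $z\in X$ and a number $\rho$ with $\lambda^{-33}\sqrt a\le\rho\lesssim1$. Set
$$\Delta=(a\rho)^{2/3},\qquad h=\lceil\lambda^{-1/4}/\Delta\rceil.$$
Direct substitution gives
$$a/\Delta=(a/\rho^2)^{1/3}\le\lambda^{22},\quad\Delta\le\lambda,\quad ha\le\lambda,\quad h\rho\ge1,\quad1/T\le\lambda^2\sqrt\rho.\tag{11}$$
Let $U=\{x\in X:|x-z|\le\lambda\sqrt\rho\}$. Within the epoch, (1b) shows that
$$x^k,\ g(\theta^{k+1})\in U\quad\Longrightarrow\quad|x^{k+1}-x^k|\le a\sqrt\rho.\tag{12}$$

Consider a *window* $[k,k+h]$ in the epoch, and condition on $\mathcal F_k$. Write $\theta=\theta^k$, $x_j=x^{k+j}$, $g_j=g(\theta^{k+j})$ and $\varepsilon_j=\varepsilon^{k+j}$. With $\varphi_e^s=\omega_e\,(c_e^s-c_e^{s^*})$, define
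$$Q_j(s)=\sum_{i<j}\sum_e\varphi_e^s(x_i)^2,\qquad Z_j(s)=\exp\Big(\sum_{i<j}\sum_e\varepsilon_{e,i}\varphi_e^s(x_i)-\tfrac12Q_j(s)\Big).$$
Thus $Z_j(s)$ is the likelihood ratio of $s$ to $s^*$, and $\theta^{k+j}\propto Z_j\theta$. Put $\chi_j=|Z_j-1|+Z_jQ_j$.

**Definition 8 (Quiet window)** *Given $\nu\in\Delta(S)$, the window is $\nu$-quiet if $x_j,g_j\in U$ and $\int\chi_j\,d\nu\le\lambda^2$ for all $0\le j\le h$.*

**Lemma 9** *Let $b_e\in\mathbb R^d$ satisfy $\sum_eb_e=0$, and put*
$$\varpi(s)=\sqrt\rho+\sum_e|\nabla c_e^s(z)-b_e|.$$
*Let $\Sigma_e$ be the covariance matrix of $\nabla c_e^s(z)$ under $\theta$. Suppose that*
$$\varpi^2\theta\lesssim\rho\,\nu\ \text{ as measures},\qquad\sum_e\operatorname{tr}\Sigma_e\gtrsim\rho.\tag{13}$$
*Then, for large $T$, the window is $\nu$-quiet with conditional probability at most $1/2$.*

**Proof** By (13), $\int\varpi^2d\theta\lesssim\rho$ and $\theta\lesssim\nu$. Choose a constant $B_0$ with $\Pr(\varpi(s^*)>B_0\sqrt\rho)\le1/4$. Call a run *good* if the window is quiet, (3) holds, and $\varpi(s^*)\le B_0\sqrt\rho$. It suffices to show that a good run has probability $o(1)$.

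Form a second, primed run by resampling only $\zeta^{k-1}$. Given the remaining randomness, the two runs are independent and identically distributed. So it suffices to show that both are good with probability $o(1)$.

Assume that both are good, and put $\xi_i=x_i-x_i'$. Fix $1\le j\le h$ and drop the subscript $j$ from $Z$, $Q$ and $\chi$. Write $\Xi=\Xi_{j-1}$, as defined in Lemma 7, and $Q_*=\min(Q,Q')$. Set
$$D_e(s)=\nabla c_e^s(z)-\nabla c_e^{s^*}(z),\qquad B_e=\sum_{i<j}\varepsilon_{e,i}\xi_i,$$
$$I(s)=\sum_e\omega_e(z)\langle D_e(s),B_e\rangle,\qquad\Omega(s)=\Lambda\sqrt h\,\varpi(s)\,\Xi .$$
Then $|D_e|\lesssim\varpi$. By (4), $|I|\lesssim\Omega$. By (11), $\Lambda\Xi\le\Omega$.

*Step 1: log-likelihoods.* On $U$, the function $c_e^s-c_e^{s^*}$ has gradient $D_e+O(\lambda\sqrt\rho)$, and so has oscillation $O(\lambda\varpi)$. At one of the points $x_i,x_i'$ with $i<j$, its absolute value is $O(\sqrt{Q_*/j})$. Hence
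$$\nabla\varphi_e^s=\omega_e(z)D_e+O\big(\lambda\varpi+\sqrt{Q_*/j}\big)\quad\text{on }U.$$
Averaging this gradient over the segment from $x_i'$ to $x_i$ gives
$$\varphi_e^s(x_i)-\varphi_e^s(x_i')=\langle\omega_e(z)D_e+G_{e,i},\xi_i\rangle,\qquad|G_{e,i}|\lesssim\lambda\varpi+\sqrt{Q_*/j}.$$
The second derivatives of $\varphi_e^s$ are bounded. So by (12), the total variation of $i\mapsto G_{e,i}$ is $O(ha\sqrt\rho)=O(\lambda\varpi)$. Now (4) yields, simultaneously for all $s$,
$$\Big|\sum_{i<j}\varepsilon_{e,i}\langle G_{e,i},\xi_i\rangle\Big|\lesssim\Omega\,(\lambda+\sqrt{Q_*}).$$

Let $\mu(s)$ be the Euclidean norm of the array $(\varphi_e^s(x_i)-\varphi_e^s(x_i'))_{e,\,i<j}$. Then
$$|\sqrt Q-\sqrt{Q'}|\le\mu\lesssim\Omega(1+\sqrt{Q_*}).$$
Combining the last two displays,
$$|\log Z-\log Z'-I|\lesssim\Omega\big[\lambda+(1+\sqrt{Q_*})(\sqrt Q+\sqrt{Q'})\big].\tag{14}$$

*Step 2: likelihoods.* We claim that, for every $s$,
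$$|Z-Z'-I|\lesssim\Omega\,\big(\lambda+\sqrt\chi+\sqrt{\chi'}+\chi+\chi'\big).\tag{15}$$
If $\chi,\chi'\le1/2$, then $Z,Z'\in[1/2,3/2]$, $Q\le2\chi$ and $Q'\le2\chi'$. Write $Z-Z'=\tilde Z(\log Z-\log Z')$ with $\tilde Z$ between $Z$ and $Z'$. Then $|\tilde Z-1|\le\chi+\chi'$, and (15) follows from (14).

Otherwise $\chi+\chi'>1/2$. By symmetry, assume $Z\ge Z'$.

- If $\mu\ge1$, then $Z-Z'\le Z\mu\lesssim\Omega Z(1+Q)$.
- If $\mu<1$, then $\sqrt{Q'}\le\sqrt Q+1$, and (14) gives $Z-Z'\le Z(\log Z-\log Z')\lesssim\Omega Z(1+Q)$.

Since $Z(1+Q)\le1+\chi$ and $|I|\lesssim\Omega$, (15) follows in both cases.

*Step 3: preferred loads.* By (A3),
$$\int Z\,\nabla C^s(g_j)\,d\theta=0=\int Z'\,\nabla C^s(g_j')\,d\theta.$$
Let $\Gamma=\nabla^2C^\theta(z)$. We have $\int|Z-1|\,d\theta\lesssim\lambda^2$, and the third derivatives are bounded. Subtracting the two equations therefore gives
$$\big(\Gamma+O(\lambda)\big)(g_j-g_j')=-\int(Z-Z')\,\nabla C^s(g_j')\,d\theta.$$
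Here $\nabla C^s(g_j')=\nabla C^s(z)+O(\lambda\sqrt\rho)$. Also $|\nabla C^s(z)|\le\varpi(s)$, because $\sum_eb_e=0$.

By (13), quietness and the Cauchy–Schwarz inequality,
$$\int\varpi^2\big(\lambda+\sqrt\chi+\sqrt{\chi'}+\chi+\chi'\big)\,d\theta\lesssim\lambda\rho.$$
So (15) gives
$$\int(Z-Z')\nabla C^s(g_j')\,d\theta=\int I(s)\nabla C^s(z)\,d\theta+O(\lambda\rho\Lambda\sqrt h\,\Xi).$$
Since $g_0\in U$, we have $\nabla C^\theta(z)=O(\lambda\sqrt\rho)$. Since $\theta$ is a product measure, it follows that
$$\int\nabla C^s(z)D_e(s)^{\top}d\theta=\Sigma_e+O(\lambda\rho).$$
Thus
$$g_j-g_j'=-\Gamma^{-1}\sum_e\omega_e(z)\Sigma_eB_e+O(\lambda\rho\Lambda\sqrt h\,\Xi_{j-1}).\tag{16}$$

*Step 4: the oscillator.* The two runs share all later trembles, so
$$\xi_{j+1}-\xi_j=-a^{k+j}\xi_j+a^{k+j}(1-\eta_{k+j})(g_{j+1}-g_{j+1}').$$
Replace $\xi_j$ by $\Gamma^{1/2}\xi_j$, and put
$$A_e=\rho^{-1}\omega_e(z)\,\Gamma^{-1/2}\Sigma_e\Gamma^{-1/2}.$$
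By (13), $\|\sum_eA_e\|\asymp1$. Using (16), (11) and $a\rho=\Delta^{3/2}$, we obtain
$$|\xi_{j+1}-\xi_j-\Delta V_{j+1}|\lesssim\Delta\big(\lambda^{22}+\lambda\Lambda\sqrt{h\Delta}\big)\Xi_j.$$
Since $h\Delta\asymp\lambda^{-1/4}$, this implies the first condition in (5). Also $\Xi_h\lesssim1+ha\lesssim1$.

Finally, $\xi_0=a^{k-1}\eta_{k-1}\Gamma^{1/2}(\zeta-\zeta')$, where $\zeta,\zeta'$ are the two initial trembles and $a^{k-1}\eta_{k-1}\ge T^{-p-1}$. The component of $\Gamma^{1/2}(\zeta-\zeta')$ along a fixed top eigenvector of $\sum_eA_e$ has bounded density. With probability $1-o(1)$, its absolute value is at least $\Lambda^{-1/2}$. In that case $\xi_0$ satisfies the hypothesis of Lemma 7, and $|\xi_0|\ge T^{-p-2}$, which gives the second condition in (5).

Apply Lemma 7 conditionally on $s^*$ and all trembles. It shows that both runs are good with probability $o(1)$. ∎

### A.3. Uncertainty decreases in each epoch

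For $z\in X$ and $b=(b_e)_{e\in E}$, define
$$w_{z,b}(s)=C^s(z)-C^s(g(s))+\sum_e|\nabla c_e^s(g(s))-b_e|^2,\qquad\Psi(\theta)=\min_{z,b}\int w_{z,b}\,d\theta.$$
The minimum is attained at $z=g(\theta)$ and $b_e=\int\nabla c_e^s(g(s))\,d\theta$. By (A3), these $b_e$ sum to zero. As a minimum of martingales, $\Psi_k=\Psi(\theta^k)$ is a supermartingale. It is bounded by a constant $\bar\Psi$.

By (A2) and (A3),
$$C^s(z)-C^s(g(s))\asymp|z-g(s)|^2\asymp|\nabla C^s(z)|^2.$$
For a product belief $\theta$ and $z=g(\theta)$, the vector $\nabla C^s(z)$ is centered and has independent summands. Also $|\nabla c_e^s(g(s))-\nabla c_e^s(z)|\lesssim|z-g(s)|$. Hence, for product beliefs,
$$\Psi(\theta)\asymp\sum_e\operatorname{tr}\operatorname{Cov}_\theta\big(\nabla c_e^s(g(\theta))\big).\tag{17}$$

Let $\psi(v)=v\log v-v+1$ and $f(u)=u\,(2+\log(\bar\Psi/u))$. On $(0,\bar\Psi]$, the function $f$ is concave, with $f(u)\ge u$ and $f'\ge1$. It satisfies
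$$f(u)=f(\rho)+f'(\rho)(u-\rho)-\rho\,\psi(u/\rho).\tag{18}$$
By tracking $f(\Psi_k)$, we count a large random fluctuation of $\Psi_k$ as progress too.

**Lemma 10** *For large $T$ and every epoch, on the event $\{\Psi_t\ge\lambda^{-33}\sqrt{a^t}\}$,*
$$\mathbb E[f(\Psi_{t+2H})\mid\mathcal F_t]\le f(\Psi_t)-\lambda^6\Psi_t.$$

**Proof** Condition on $\mathcal F_t$, put $\rho=\Psi_t$, and suppose that the inequality fails. Let $(z,b)$ attain $\Psi_t$, and write $w=w_{z,b}$. We use the notation of A.2 with these $\rho$, $z$ and $b$.

*Step 1: the load nearly stops.* By (18),
$$\rho-\mathbb E\Psi_{t+2H}\le\lambda^6\rho,\qquad\mathbb E\,\psi(\Psi_{t+2H}/\rho)\le\lambda^6.$$
The inequality $(v-1)^2\le2(1+v)\psi(v)$ and Cauchy–Schwarz then give $\mathbb E|\Psi_{t+2H}-\rho|\le2\lambda^3\rho$.

The process $\bar w_k=\int w\,d\theta^k$ is a martingale starting at $\rho$. The process $\bar w_k-\Psi_k$ is a nonnegative submartingale with final mean at most $\lambda^6\rho$. By strong convexity, $\bar w_k-\Psi_k\gtrsim|g(\theta^k)-z|^2$.

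Apply Doob's inequality to $|\bar w_k-\rho|$ and to $\bar w_k-\Psi_k$. We obtain an event $\mathcal G$ of probability $1-O(\lambda^3)$ on which, throughout the epoch,
$$\bar w_k\le2\rho,\qquad\Psi_k\ge\rho/2,\qquad|g(\theta^k)-z|\lesssim\lambda^{3/2}\sqrt\rho.\tag{19}$$

Put $t_1=t+H$. For $k\ge t_1-1$, the load $x^k$ is a convex combination of $x^t$, trembles, and preferred loads from the epoch. The first two have total weight $O(1/T)$. So on $\mathcal G$ we have $x^k\in U$ for $t_1-1\le k\le t+2H$.

Let $J=\lceil\lambda^{-7}\rceil$ and $n=Jh\le\lambda^{-8}/\Delta$. By (11), $n\le H$ and
$$n^5a^4\rho^2\le\lambda^{-40}(a/\rho^2)^{2/3}\le1.$$
Put $\hat x=x^{t_1-1}$. By (12), on $\mathcal G$,
$$|x^k-\hat x|\le na\sqrt\rho\le n^{-1/4},\qquad t_1\le k<t_1+n.\tag{20}$$

*Step 2: one window carries little information.* Record the data of steps $t_1,\dots,t_1+n-1$. Stop recording, before the cost is seen, as soon as a load is farther than $n^{-1/4}$ from $\hat x$. By (20), the recording is not stopped on $\mathcal G$.

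Let $\widetilde\Pr$ be the law of the same dynamics when $s^*$ is drawn from $(w+\rho)\theta^t/(2\rho)$ instead of $\theta^t$. Then $\Pr\le2\widetilde\Pr$. Under $\widetilde\Pr$, the conditional law of $s^*$ given $\mathcal F_k$ is
$$\nu^k=(w+\rho)\,\theta^k/(\bar w_k+\rho).$$

We use a covering argument as in Yang and Barron (1999). Given $\mathcal F_{t_1}$, partition $S$ by rounding $(c_e^s(\hat x),\nabla c_e^s(\hat x))_e$ to a grid of mesh $1/n$. The logarithm of the number of cells is $O(\Lambda)$. Two parameters in one cell have costs that differ by $O(n^{-1/2})$ wherever a cost is recorded. So the Kullback–Leibler divergence between their laws of the record is $O(1)$. Hence, under $\widetilde\Pr$ and given $\mathcal F_{t_1}$, the mutual information between $s^*$ and the record is $O(\Lambda)$.

Split the $n$ steps into $J$ windows. For each window, let $\iota$ be the mutual information under $\widetilde\Pr$ between $s^*$ and that window's record, given the realized earlier history. Set $\iota=0$ if the recording has already stopped. By the chain rule, some window $[k,k+h]$ satisfies
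$$\mathbb E\,\iota\le2\,\widetilde{\mathbb E}\,\iota\lesssim\Lambda/J,\qquad\text{so}\qquad\mathbb E\,\iota\le\lambda^6.$$
Fix this window and write $\nu=\nu^k$.

Call the history $\mathcal F_k$ *admissible* if (19) holds at time $k$ and the recording has not stopped. For such a history, $\theta^k\le3\nu$. The first part of (13) holds because $\varpi^2\lesssim w+\rho$. The second follows from (17) and (19). Lemma 9 therefore gives
$$\Pr(\text{admissible and }\nu\text{-quiet})\le1/2.\tag{21}$$

*Step 3: little information implies quietness.* Fix an admissible history, and for now draw $s^*$ from $\nu$. Stop $Z_j$ and $Q_j$ when the recording stops. Put
$$\bar Z_j=\int Z_j\,d\nu,\qquad Y_j=\sqrt{Z_j}\,(e^{Q_j/8}-1),\qquad K_j=D_{KL}\big(Z_j\nu/\bar Z_j\,\big\|\,\nu\big).$$
We bound three nonnegative submartingales.

- The process $K_j$ is a submartingale in the filtration of the data, and its final mean is $\iota$.
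- Given $s^*$, the process $\int|Z_j-1|\,d\nu$ is a submartingale. Its final mean, averaged over $s^*$, is the mean $L^1$ distance between the laws of the record under two independent draws from $\nu$. Compare both laws with their mixture and apply Pinsker's inequality. This bounds the mean by $2\sqrt{2\iota}$.
- Given $s^*$, the process $\sqrt{Z_j}e^{Q_j/8}$ is a martingale with mean one, and $\sqrt{Z_j}$ is a supermartingale. So $\int Y_j\,d\nu$ is a submartingale. Since $\mathbb EY_h=1-\mathbb E\sqrt{Z_h}\le\mathbb E|Z_h-1|$, its final mean is also at most $2\sqrt{2\iota}$.

By Doob's inequality, all three stay below $\alpha=\lambda^2/33$, except with probability $O(\sqrt\iota/\lambda^2)$. When they do,
$$\int\psi(Z_j)\,d\nu=\bar Z_jK_j+\psi(\bar Z_j)\le3\alpha.$$
Apply $\log v\le v-1$ to $v=e^{Q/8}/\sqrt Z$ and multiply by $Z$. This gives
$$ZQ/8\le Y+\sqrt Z\,\psi(\sqrt Z)\le Y+\psi(Z).$$
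The last step holds because $\psi(u^2)-u\psi(u)=u^2\log u+1-u\ge(u-1)^2$. Hence
$$\int\chi_j\,d\nu\le\alpha+8(\alpha+3\alpha)=\lambda^2\qquad\text{for all }j\le h.$$

Returning to $s^*\sim\theta^k$ multiplies the exceptional probability by at most 3. Its average over histories is $O(\sqrt{\mathbb E\iota}/\lambda^2)=O(\lambda)$. On $\mathcal G$, the history is admissible, the recording does not stop, and $x_j,g_j\in U$. So the probability in (21) is $1-O(\lambda)$, a contradiction. ∎

### A.4. Completion of the proof

Put $\rho_0=2\lambda^{-33}\sqrt{a^T}$. This is at least $\lambda^{-33}\sqrt{a^t}$ for every epoch. If $\rho_0\ge\bar\Psi$, then $\Psi_k\le\rho_0$ and (22) below is immediate.

Otherwise, since $\rho_0\ge T^{-1/2}$, we have $f(u)\le\Lambda\max(u,\rho_0)$. So $u\,\mathbf 1\{u\ge\rho_0\}\ge f(u)/\Lambda-\rho_0$. As $f(\Psi_k)$ is a supermartingale, Lemma 10 gives
$$\mathbb Ef(\Psi_{t+2H})-\Lambda\rho_0\le(1-\lambda^6/\Lambda)\big(\mathbb Ef(\Psi_t)-\Lambda\rho_0\big).$$
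The interval $[T/4,T/2]$ contains $\gtrsim Ta^T/\Lambda\ge\lambda^{-35}/\Lambda$ consecutive epochs. The product of their contraction factors is at most $1/T$. Therefore
$$\mathbb E\Psi_k\lesssim\Lambda\rho_0\lesssim(\log T)^q\sqrt{a^T},\qquad k\ge T/2.\tag{22}$$

The expected excess cost of $g(\theta^k)$ is at most $\mathbb E\Psi_k$. The load $x^T$ is a convex combination, with deterministic weights, of the loads $g(\theta^k)$ for $T/2\le k\le T$ and of other points of total weight $O(1/T)$. Convexity of $C^{s^*}$ and (22) now give the bound on $r_T$.

If $(\log k)^{2q}a^k\to0$, then $\mathbb E\Psi_k\to0$, so the supermartingale $\Psi_k$ tends to zero almost surely. Let $\bar g_k=\mathbb E[g(s^*)\mid\mathcal F_k]$. By strong convexity,
$$|g(\theta^k)-\bar g_k|^2\lesssim\Psi_k,\qquad\mathbb E|g(s^*)-\bar g_k|^2\lesssim\mathbb E\Psi_k.$$
So the bounded martingale $\bar g_k$ converges almost surely to $g(s^*)$, and so does $g(\theta^k)$. Since $\sum_ka^k=\infty$ and $\eta_k\to0$, the same holds for $x^k$. ∎

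## Appendix B. Proof of Theorem 4

Let $M_k=\int s\,\theta^k(ds)$. Then $g(\theta^k)=\delta M_k$, and
$$\operatorname{artanh}M_{k+1}=\operatorname{artanh}M_k+\delta x^k(s^*\delta x^k-\varepsilon^k).$$
Given the past and $x^k$, the increment $D_k=M_{k+1}-M_k$ is centered, and
$$\mathbb ED_k^2\le2(\delta x^k)^2,\qquad\mathbb E|D_k|^3\lesssim|\delta x^k|^3,\qquad\mathbb ED_k^2\gtrsim(\delta x^k)^2\ \text{ if }|M_k|\le\tfrac12.\tag{23}$$
The excess cost is $(x^k-s^*\delta)^2/2$. Its conditional mean is at least $\delta^2(1-M_k^2)/2$.

*Part (ii).* Suppose that $\sum_{k\le T}\mathbb E(x^k)^2\le4T\delta^2$. Then $\mathbb EM_k^2\le8T\delta^4=1/2$ for $k\le T$, so the regret is at least $T\delta^2/4=\sqrt T/16$. Otherwise, the inequality $(x-s\delta)^2\ge x^2/2-\delta^2$ shows that the regret is at least $T\delta^2/2$.

*Part (i).* It suffices to show that, for small $b$, with probability at least $1/2$ we have $|M_k|\le1/2$ for all $k\le T$. This gives $r_k\ge3\delta^2/16$.

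Put $G_k=\delta M_k$, $w_k=G_k-x^k$ and $P_k=(G_k,w_k/2)$. By (1b), $P_{k+1}$ is within $\eta_k$ of $P^\circ+\delta D_k\mathbf n$, where
$$P^\circ=\big(G_k,(1-a^k)w_k/2\big),\qquad\mathbf n=\big(1,(1-a^k)/2\big).$$
We claim that, if $k_0\le k\le T$ and $|M_k|\le1/2$, then conditionally on the past and $x^k$,
$$\mathbb E|P^\circ+\delta D_k\mathbf n|^{1/2}\le|P_k|^{1/2}.\tag{24}$$
This is trivial if $P_k=0$. Otherwise there are two cases, in which $c$ denotes a positive absolute constant.

If $|w_k|>|G_k|/100$, then by (23),
$$\mathbb E|P^\circ+\delta D_k\mathbf n|^2\le\big(1-ca^k+O(\delta^4)\big)|P_k|^2.$$
Since $\delta^4\le b^2a^k$, Jensen's inequality gives (24) for small $b$.

If $|w_k|\le|G_k|/100$, then $|x^k|\asymp|P^\circ|\le|P_k|$. The second derivative of $v\mapsto|P^\circ+v\mathbf n|^{1/2}$ at zero is
$$\tfrac12|P^\circ|^{-3/2}\Big(|\mathbf n|^2-\tfrac32\frac{\langle P^\circ,\mathbf n\rangle^2}{|P^\circ|^2}\Big)\le-\tfrac1{10}|P^\circ|^{-3/2},$$
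because $|\mathbf n|^2\le5/4$ and $|\langle P^\circ,\mathbf n\rangle|\ge0.99|P^\circ|$. The remainder after the quadratic Taylor term is $O(|v|^3|P^\circ|^{-5/2})$ for all $v$. By (23), the left side of (24) is at most $|P^\circ|^{1/2}(1-c\delta^4+O(\delta^6))$. This proves (24) for small $b$.

Let $k_1=\lceil1/\delta\rceil$, which exceeds $2k_0$ for small $b$. By (23) and Doob's inequality, $\mathbb E\max_{k\le k_1}M_k^2\lesssim\delta$. By (A4) and $p\ge4$, the load $x^{k_1}$ is an average of the $G_k$ with $k\le k_1$, up to an error $O(\delta^2)$. Hence $\mathbb E|P_{k_1}|^{1/2}\lesssim\delta^{3/4}$.

If $T>k_1$, stop at the first $k\ge k_1$ with $|M_k|>1/2$, or at $T$. We have $\sum_{k\ge k_1}\sqrt{\eta_k}\lesssim\delta$. By (24) and subadditivity of $|\cdot|^{1/2}$, the stopped value of $|P_k|^{1/2}$ has mean $O(\delta^{3/4})$. But $|P_k|^{1/2}\ge\sqrt{\delta/2}$ whenever $|M_k|>1/2$. Thus
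$$\Pr\Big(\max_{k\le T}|M_k|>\tfrac12\Big)\lesssim\delta+\delta^{1/4},$$
which is at most $1/2$ for small $b$.

A constant step size satisfies (A4) for some $k_0$, and then $\delta$ does not depend on $T$. This gives the last assertion of (i). ∎
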